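\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{comm}{Comment}
\newtheorem{algo}{Algorithm}
\newtheorem{assumptionA}{A.\!\!}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Sharp Rates for Iterated Post-$L_2$-Boosting]{Sharp Rates for Iterated Post-$L_2$-Boosting and Inference on Treatment Effects in High-Dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{footnotesize}
\noindent\textbf{Abstract.}
Iterated post-$L_2$-Boosting refits the selected model by least squares after at most $M$ boosting steps. For approximately $s$-sparse models and $M\precsim\sqrt s$, Kueck, Luo, Spindler and Wang proved the rate $s\log(p\vee n)\log(n)/n$. They regarded the last logarithm as unavoidable without a beta-min condition. We show that, with a data-driven stopping rule and Gaussian errors, the rate is
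\[
\{s+M\log(M\wedge\log n)\}\,\frac{\log(p\vee n)}{n}.
\]
For $p=n$, $s\le n^{3/4}$ and $M$ up to a fixed fraction of $s$, we prove a matching lower bound that holds for every stopping rule. In that range, if $s\ge\log n$, the Lasso rate is attained exactly when $M\precsim s/\log\log n$. For sub-Gaussian errors it is attained whenever $M\log M\precsim s$. We also find the sharp rate for deterministic stopping times, which is different. As a consequence, double selection gives valid inference on a treatment effect when $s^2\log^2(p\vee n)/n\to0$.
\end{footnotesize}

\section{Introduction}

Boosting offers a cheap way to choose among many control variables. When the chosen controls are used to estimate a treatment effect, the validity of the resulting confidence interval depends on how fast the boosting fit converges. Kueck, Luo, Spindler and Wang \cite{KLSW} introduced iterated post-$L_2$-Boosting (\texttt{I-pBA}) for this purpose. It runs componentwise $L_2$-Boosting and, every $M$ steps, replaces the current fit by least squares on the variables selected so far. Their Theorem~1 bounds the squared error by a multiple of
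\begin{equation}\label{eq:old}
\frac{s\log(p\vee n)\log n}{n},\qquad\text{provided that } M\precsim\sqrt s .
\end{equation}
It assumes approximate sparsity and bounded sparse eigenvalues, but no beta-min condition. The bound exceeds the Lasso rate $s\log(p\vee n)/n$ by a factor $\log n$, which \cite{KLSW} attribute to the iterative nature of the algorithm.

In this paper, we determine how the rate depends on $M$. First, we replace $s\log n$ in \eqref{eq:old} by the quantities in the following table, and we drop the restriction $M\precsim\sqrt s$. The last column is stated for $s\ge\log n$.

\begin{center}\small
\begin{tabular}{llll}
\hline
Errors & Stopping & Replaces $s\log n$ & Lasso rate if\\ \hline
as in \cite{KLSW} & deterministic or data-driven & $s_1:=s+M(s\wedge\log n)$ & $M\precsim s/\log n$\\
sub-Gaussian & data-driven & $s_2:=s+M\log M$ & $M\precsim s/\log s$\\
Gaussian & data-driven & $s_3:=s+M\log(M\wedge\log n)$ & $M\precsim s/\log\log n$\\ \hline
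\end{tabular}
\end{center}

Second, we prove that $s_1$ is optimal among deterministic stopping times, and that $s_3$ is optimal among all stopping rules, even those that know the true coefficients. In particular, the iterated logarithm is a property of the algorithm. Third, we weaken the growth conditions needed for inference after double selection.

The algorithm can be forced to select on the order of $M\log n$ irrelevant variables before it finds the relevant ones. The usual analysis charges $\log(p\vee n)/n$ for each selected variable, so it cannot go below $s_1$. We show that variables selected while the signal dominates the noise cost much less. Their total cost can therefore be of the Lasso order even when the selected model is far larger than $s$.

$L_2$-Boosting goes back to Friedman \cite{Fr} and B\"uhlmann and Yu \cite{BY}. Luo, Spindler and Kueck \cite{LSK} give a design-dependent rate for the version without refitting, and a rate close to that of the Lasso for a restricted variant. The case $M=1$ is orthogonal $L_2$-Boosting, or orthogonal matching pursuit. Here Zhang \cite{Zh} proved that $O(s)$ steps suffice under sparse eigenvalue conditions (see also \cite{CDD}), so the Lasso rate for $M=1$ is not new. Kozbur \cite{Ko} obtains that rate for forward regression, and Ing \cite{Ing} and Stankewitz \cite{St} analyze data-driven choices of the number of orthogonal steps. These analyses all use a projection after every selection. A related algorithm selects the $M$ most correlated variables at once and then projects. Under a small restricted isometry constant it needs at most $\max\{s,8s/M\}$ rounds \cite{Xu,WKLS}, which allows $Ms$ selected variables. Xu \cite{Xu} has better bounds when the nonzero coefficients are of comparable size. For \texttt{I-pBA} with $M>1$, we know of no earlier improvement of \eqref{eq:old} and no lower bound in terms of $M$.

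Section~\ref{sec:te} recalls the inference problem and Section~\ref{sec:alg} defines the algorithm. Section~\ref{sec:main} contains the results and Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app}.

\section{Treatment Effects with Many Controls}\label{sec:te}

Consider an outcome $y_i$, a treatment $d_i$ and non-random controls $x_i\in\mathbb R^p$ with
\begin{equation}\label{eq:te}
y_i=d_i\alpha_0+x_i^\intercal\theta_1+r_{1,i}+\xi_i,\qquad d_i=x_i^\intercal\theta_2+r_{2,i}+\nu_i,\qquad i=1,\dots,n.
\end{equation}
The vectors $\theta_1,\theta_2$ are sparse, and $r_1,r_2$ are non-random approximation errors. The double selection method of Belloni, Chernozhukov and Hansen \cite{BCH} selects a set $\hat I_1$ of controls that predict $y$ and a set $\hat I_2$ that predict $d$. The estimator $\check\alpha$ is the coefficient of $d$ in the least squares regression of $y$ on $d$ and the controls in $\hat I=\hat I_1\cup\hat I_2$. Its bias is a product of first-step errors. Inference therefore calls for squared first-step errors of order $o(n^{-1/2})$, and any loss in the first-step rate narrows the admissible range of $s$.

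\section{$L_2$-Boosting}\label{sec:alg}

\subsection{Iterated Post- and Orthogonal $L_2$-Boosting}
We work with the regression
\[
Y=X\beta+r+\varepsilon\in\mathbb R^n,\qquad n\ge3,
\]
where $X$, $\beta$ and the approximation error $r$ are non-random. Let $\ip uv_n=u^\intercal v/n$, with norm $\|\cdot\|_n$. The columns of $X$ satisfy $\|X_j\|_n=1$. Fix non-random \emph{refit times} $0=m_0<m_1<\cdots$ with $m_{k+1}-m_k\le M$. We call the steps between two consecutive refit times an \emph{epoch}.

\begin{algo}[\texttt{I-pBA}]\label{alg}
Start with $\beta^0=0$ and $T^0=\emptyset$. For $m=0,1,\dots$:
\begin{enumerate}
\item Put $U^m=Y-X\beta^m$, and let $j^m$ be the smallest maximizer of $|\ip{X_j}{U^m}_n|$.
\item Put $\gamma^m=\ip{X_{j^m}}{U^m}_n$ and $T^{m+1}=T^m\cup\{j^m\}$.
\item If $m+1$ is a refit time, let $\beta^{m+1}$ be the least squares estimator supported on $T^{m+1}$. Otherwise, obtain $\beta^{m+1}$ by adding $\gamma^m$ to coordinate $j^m$ of $\beta^m$.
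\end{enumerate}
\end{algo}

This includes the periodic schedules of \cite{KLSW}. For $M=1$ it is orthogonal $L_2$-Boosting.

\subsection{Early Stopping}
Let $\alpha\in(0,1)$, $L_n=\log(2(p\vee n)/\alpha)$ and $\zeta>0$. We apply the residual ratio test of \cite{KLSW} to whole epochs. Let $\hat m$ be the first refit time $m_k$ with
\begin{equation}\label{eq:stop}
\|U^{m_{k+1}}\|_n^2\ \ge\ \Big(1-4\zeta\,(m_{k+1}-m_k)\frac{L_n}{n}\Big)\|U^{m_k}\|_n^2 .
\end{equation}
The test involves neither $s$ nor the error variance.

\section{Main Results}\label{sec:main}

\subsection{Sharp Rates for Boosting}
Fix a noise scale $\sigma>0$ and put $\lambda_n=2\sigma\sqrt{L_n/n}$.

\begin{assumption}[Approximate Sparsity]\label{as:1}
For an integer $1\le s\le n$ and constants $C_r>0$, $K>1$,
\[
\|\beta\|_0\le s,\qquad \|r\|_n^2\le C_rs\lambda_n^2,\qquad \|X\beta\|_n^2\le\sigma^2n^{K-1}.
\]
\end{assumption}

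\begin{assumption}[SE]\label{as:2}
There are constants $0<c_\phi\le1\le C_\phi$ such that $c_\phi\|b\|_2^2\le\|Xb\|_n^2\le C_\phi\|b\|_2^2$ whenever $\|b\|_0\le M_n$. Here $M_n\ge C_Ms_1$ is an integer and $C_M$ is a sufficiently large constant.
\end{assumption}

\begin{assumption}[Tails]\label{as:3}
For a constant $c_\sigma>0$, the following event $\mathcal E$ has probability at least $1-\alpha$:
\[
\max_{j\le p}|\ip{X_j}{\varepsilon}_n|\le\lambda_n\qquad\text{and}\qquad c_\sigma\sigma^2\le\|\varepsilon\|_n^2\le2\sigma^2 .
\]
\end{assumption}

\begin{comm}
If $M\precsim s$, then $s_1\precsim s\log n$. Up to the values of the constants, the three assumptions then follow from Assumptions 1--3 of \cite{KLSW}. Throughout, $C_M$ and the constants hidden in $\precsim$ depend only on $c_\phi,C_\phi,C_r,K,c_\sigma$ and $\zeta$.
\end{comm}

The first theorem concerns a deterministic stopping time.

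\begin{theorem}[Convergence of \texttt{I-pBA}]\label{th:1}
Let Assumptions \ref{as:1}--\ref{as:3} hold, with any $M\ge1$. Let $m^*$ be the first refit time with $m^*\ge C_1s_1$, where $C_1\ge1$ is a suitable constant depending only on $c_\phi,C_\phi,K$. Then, on $\mathcal E$,
\[
\|X(\beta^{m^*}-\beta)\|_n^2+\|\beta^{m^*}-\beta\|_2^2\ \precsim\ \sigma^2\,\frac{\{s+M(s\wedge\log n)\}L_n}{n}.
\]
\end{theorem}

\begin{comm}
For $M\precsim\sqrt s$ we have $s_1\precsim s\sqrt{\log n}$, and $s_1\precsim s$ as soon as $s\ge\log^2n$. So Theorem~\ref{th:1} improves \eqref{eq:old} on its whole range without any further assumption. It also extends \eqref{eq:old} to all $M\precsim s$.
\end{comm}

A data-driven stopping time does better.

\begin{theorem}[Data-Driven Stopping]\label{th:2}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $M\le s$, and consider one of the following cases.
\begin{enumerate}
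\item[(a)] $\zeta>1/(c_\sigma c_\phi)$. Put $s_*=s_1$.
\item[(b)] $\zeta>1/c_\sigma$, and $\E\exp(u^\intercal\varepsilon)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\mathbb R^n$. Put $s_*=s_2=s+M\log M$.
\item[(c)] $\zeta>1/c_\sigma$, and $\varepsilon\sim N(0,\Omega)$ with $\Omega\preceq\sigma^2I_n$. Put $s_*=s_3=s+M\log(M\wedge\log n)$.
\end{enumerate}
Suppose that $s_*L_n/n\to0$. Then for large $n$, with probability at least $1-2\alpha$, we have $\hat m\precsim s_1$ and
\[
\|X(\beta^{\hat m}-\beta)\|_n^2+\|\beta^{\hat m}-\beta\|_2^2\ \precsim\ \sigma^2\,\frac{s_*L_n}{n}.
\]
\end{theorem}

\begin{comm}
Part (b) removes the factor $\log n$ from \eqref{eq:old} for every $s$ and every $M\precsim\sqrt s$. Parts (b) and (c) allow heteroscedastic and dependent errors. For i.i.d.\ normal errors and fixed $\alpha$, any $\zeta>1$ may be used. Since $s$ is only an upper bound on the sparsity, the case $M>s$ is covered by replacing $s$ with $M$.
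\end{comm}

\begin{comm}
With $m_k=kM$, the algorithm performs $O(s/M+\log n)$ refits. If $s\ge\log n$, each threshold in the table of the introduction thus gives the Lasso rate with $O(\log n)$ refits. The schedule behind \eqref{eq:old} uses at least of order $\sqrt s\log n$ refits.
\end{comm}

The next result shows that Theorem~\ref{th:1} and Theorem~\ref{th:2}(c) are sharp.

\begin{theorem}[Lower Bounds]\label{th:3}
There is an absolute constant $c>0$ with the following property. Let $p=n$, $r=0$, $\varepsilon\sim N(0,I_n)$ and $m_k=kM$, where $M$ and $s$ may depend on $n$ and $1300M\le s\le n^{3/4}$. Call $(X,\beta)$ admissible if $\|X_j\|_n=1$ for all $j$, all eigenvalues of $X^\intercal X/n$ lie in $[c,3]$, $\|\beta\|_0\le s$ and $\|X\beta\|_n^2\le s^{10}n^{-0.99}$.
\begin{enumerate}
\item[(i)] For every non-random sequence $m(n)$ there are admissible pairs such that, with probability tending to one,
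\[
\|X(\beta^{m(n)}-\beta)\|_n^2\ \ge\ c\,\{s+M(s\wedge\log n)\}\frac{\log n}{n}.
\]
\item[(ii)] There are admissible pairs such that, with probability tending to one,
\[
\inf_{m\ge0}\|X(\beta^{m}-\beta)\|_n^2\ \ge\ c\,\{s+M\log(M\wedge\log n)\}\frac{\log n}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{comm}
Admissible pairs satisfy Assumptions \ref{as:1} and \ref{as:2} with $K=8$ and any $M_n$. If $s\le n^{1/11}$, they even have $\|X\beta\|_n\le1$. In the example behind (ii), each relevant variable of a certain chain is hidden until its predecessor has been refitted. Each epoch then finds one relevant variable and wastes $M-1$ steps. For $s\ge\log n$ this lasts on the order of $\log n$ epochs, and in the last $\log\log n$ or so the wasted steps fit pure noise.
\end{comm}

\subsection{Inference after Double Selection}
We return to \eqref{eq:te}. Let $\hat I_1$ and $\hat I_2$ be the sets $T^{\hat m}$ that Algorithm~\ref{alg} selects for the responses $y$ and $d$.

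\begin{assumptionA}\label{A1}
The regressions of $y$ on $x$, with error $\xi+\alpha_0\nu$, and of $d$ on $x$, with error $\nu$, both satisfy the hypotheses of Theorem~\ref{th:2}(a), or both satisfy those of Theorem~\ref{th:2}(b). Moreover, $\sigma$ and $\alpha_0$ are bounded, and $1/n\le\alpha\to0$.
\end{assumptionA}

\begin{assumptionA}\label{A2}
The pairs $(\xi_i,\nu_i)$ are independent and centered, with $\E[\xi_i\nu_i]=0$. For constants $q>4$ and $c,C>0$, we have $\E[|\xi_i|^q+|\nu_i|^q]\le C$, $\E[\nu_i^2]\ge c$ and $\E[\xi_i^2\nu_i^2]\ge c$.
\end{assumptionA}

Let $\hat\nu$ and $\hat\xi$ be the residuals from regressing $d$ and $y-\check\alpha d$ on the controls in $\hat I$. Put $\hat\sigma_n^2=\|\hat\nu\|_n^{-4}\,n^{-1}\sum_i\hat\nu_i^2\hat\xi_i^2$.

\begin{theorem}\label{th:4}
Along any sequence of models that satisfies A.\ref{A1}, A.\ref{A2} and $s_*^2\log^2(p\vee n)/n\to0$,
\[
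\hat\sigma_n^{-1}\sqrt n\,(\check\alpha-\alpha_0)\to_DN(0,1).
\]
\end{theorem}

\begin{comm}
Whenever $s_*\precsim s$, the growth condition is $s^2\log^2(p\vee n)/n\to0$, as for the Lasso in \cite{BCH}. Theorem~3 of \cite{KLSW} needs an additional factor $\log^2n$ and a second condition involving $n^{2/q}$.
\end{comm}

\section{Conclusion}\label{sec:con}

Iterated post-$L_2$-Boosting attains the Lasso rate without a beta-min condition, even with long gaps between refits. For Gaussian errors and $s\ge\log n$, the largest admissible gap is of order $s/\log n$ under deterministic stopping and $s/\log\log n$ under data-driven stopping. Sharpness is proved in the range of Theorem~\ref{th:3}. We have not decided whether Theorem~\ref{th:2}(c) extends to all sub-Gaussian errors, and we have not treated post-$L_2$-Boosting with a single final refit.

\appendix
\section{Proofs}\label{app}

We drop the subscript $n$ from $\|\cdot\|_n$, $\ip\cdot\cdot_n$, $\lambda_n$ and $L_n$. We call $\ip{X_j}{v}$ the correlation of $X_j$ with $v$. Let $S$ be the support of $\beta$, let $\kappa=C_\phi/c_\phi$, and let $P_T$ be the projection onto the span of the columns in $T$. Put
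\[
V^m=X(\beta-\beta^m),\qquad R_m=\|U^m\|^2,\qquad g_m=|\gamma^m|,\qquad \omega_m=\|P_{S\cup T^m}(r+\varepsilon)\|.
\]
Then $R_m-R_{m+1}\ge g_m^2$, with equality if $m+1$ is not a refit time. Assumption~\ref{as:2} gives
\begin{equation}\label{eq:se}
c_\phi\|P_Tv\|^2\le\sum_{j\in T}\ip{X_j}{v}^2\le C_\phi\|v\|^2\qquad(v\in\mathbb R^n,\ |T|\le M_n).
\end{equation}
Applying the upper bound to $\lfloor C_\phi\|v\|^2/t^2\rfloor+1$ indices shows that
\begin{equation}\label{eq:count}
\#\{j:|\ip{X_j}{v}|\ge t\}\le C_\phi\|v\|^2/t^2\qquad\text{if }C_\phi\|v\|^2/t^2<M_n .
\end{equation}
Fix $b$, and for $m\le b$ put $E_m=\|P_{S\cup T^b}U^m\|$. Since $U^m=V^m+r+\varepsilon$, the difference $R_m-E_m^2$ does not depend on $m$, and $|E_m-\|V^m\||\le\omega_b$. In particular $E_m$ is nonincreasing, and
\begin{equation}\label{eq:mono}
R_a-R_b\le(\|V^a\|+\omega_b)^2,\qquad\|V^b\|\le\|V^a\|+2\omega_b\qquad(a\le b).
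\end{equation}
On $\mathcal E$, if $s+m\le M_n$, then \eqref{eq:se} also yields
\begin{equation}\label{eq:crude}
\omega_m\precsim\sqrt{s+m}\,\lambda,\qquad\|V^m\|\precsim\sqrt{s+m}\,(g_m+\lambda).
\end{equation}
In the proofs of the upper bounds, \eqref{eq:se} and \eqref{eq:count} are used only for sizes $O(s_1)$, with constants independent of $C_M$. They therefore apply once $C_M$ is large. Likewise, the bounds on $\|\beta^m-\beta\|_2$ follow from those on $\|V^m\|$.

\subsection{Progress between refits}
The first lemma adapts an estimate from Jones's convergence proof for projection pursuit \cite{Jo}. It is what removes the restriction $M\precsim\sqrt s$.

\begin{lemma}[Displacement]\label{lem:1}
For all $a\le b$, we have $\|U^a-U^b\|^2\le4(R_a-R_b)+2(b-a)g_b^2$.
\end{lemma}

\begin{proof}
Suppose first that $(a,b]$ contains no refit time. Then $U^a-U^b=\sum_{a\le t<b}\gamma^tX_{j^t}$, and
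\begin{align*}
\|U^a-U^b\|^2&=R_a-R_b-2\ip{U^b}{U^a-U^b}\\
&\le R_a-R_b+2g_b\sum_{a\le t<b}g_t\ \le\ 2(R_a-R_b)+(b-a)g_b^2 .
\end{align*}
Otherwise, let $c$ be the last refit time in $(a,b]$. The vector $U^a-U^c$ lies in the span of the columns in $T^c$, so it is orthogonal to $U^c$. Thus $\|U^a-U^c\|^2=R_a-R_c$. Apply the first case to $c$ and $b$, and use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.
\end{proof}

\begin{lemma}[Progress]\label{lem:2}
Let $a$ be a refit time and $b>a$. If $|J\cup T^a|\le M_n$ and $|J\setminus T^a|\le k$, then
\[
c_\phi\|P_{J\cup T^a}U^a\|^2\le\Big(\frac{2k}{b-a}+12C_\phi\Big)(R_a-R_b).
\]
\end{lemma}

\begin{proof}
Put $\Delta=R_a-R_b$. Some $t\in[a,b)$ has $g_t^2\le\Delta/(b-a)$, and then $\|U^a-U^t\|^2\le6\Delta$ by Lemma~\ref{lem:1}. As $U^a$ is orthogonal to the columns in $T^a$, \eqref{eq:se} gives
\[
c_\phi\|P_{J\cup T^a}U^a\|^2\le\sum_{j\in J\setminus T^a}\ip{X_j}{U^a}^2\le2kg_t^2+2C_\phi\|U^a-U^t\|^2.\qedhere
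\]
\end{proof}

The next lemma uses Zhang's observation \cite{Zh} that a small residual leaves room for only a few omitted large coefficients. We arrange the count as a telescoping sum.

\begin{lemma}[Contraction]\label{lem:3}
There is a constant $C_0=C_0(\kappa)$ with the following property. Let $\ell\ge1$ be an integer, and let $a<b\le M_n-s$ be refit times with $b-a\ge C_0\{s+M(s\wedge\ell)\}$. Then
\[
\|V^b\|\le2^{-\ell}\|V^a\|+9\omega_b .
\]
\end{lemma}

\begin{proof}
Order the coefficients so that $|\beta_1|\ge|\beta_2|\ge\cdots$. For $x>0$ put
\[
N(x)=\min\Big\{i\ge0:\sum_{j>i}\beta_j^2\le x^2\Big\},\qquad i_0=N\big(2x/\sqrt{c_\phi}\big),\qquad i_1=N\big(x/(8\sqrt{C_\phi})\big),
\]
and $k(x)=i_1-i_0$. Define $E_m$ as above, for the given $b$.

\emph{Halving the error.} Let $c\le b$ be a refit time with $E_c\le x$, where $x\ge8\omega_b$. We claim that a refit time with $E_m\le x/2$ is reached within
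\begin{equation}\label{eq:halve}
57\kappa\,(k(x)+M)\,1\{k(x)\ge1\}
\end{equation}
steps after $c$, provided that these steps fit before $b$.

Put $J=\{1,\dots,i_1\}\subset S$. We first show that $|J\setminus T^c|\le k(x)$. This is clear if $i_0=0$. If $i_0\ge1$, the squares of any $k(x)+1$ coefficients in $J$ sum to at least
\[
\sum_{j=i_0}^{i_1}\beta_j^2>\frac{4x^2}{c_\phi}-\frac{x^2}{64C_\phi}>\frac{3x^2}{c_\phi}.
\]
But $\sum_{j\notin T^c}\beta_j^2\le\|V^c\|^2/c_\phi\le(9x/8)^2/c_\phi$, so they cannot all be omitted.

For every refit time $t\in[c,b]$,
\[
E_t^2-\|P_{J\cup T^t}U^t\|^2=\|(P_{S\cup T^b}-P_{J\cup T^t})Y\|^2\le\Big(\Big\|\sum_{j>i_1}\beta_jX_j\Big\|+\omega_b\Big)^2\le\frac{x^2}{16}.
\]
If $k(x)=0$, then $J\subset T^c$ and $P_{J\cup T^c}U^c=0$, so $E_c\le x/4$ already. Let $k(x)\ge1$ and $E_t>x/2$. Then $\|P_{J\cup T^t}U^t\|^2\ge3x^2/16$. Move to the first refit time that is at least $t+k(x)$. This takes at most $k(x)+M$ steps, and by Lemma~\ref{lem:2} it lowers $E^2$ by at least $3x^2/(224\kappa)$. At most $\lceil56\kappa\rceil$ such moves are needed. This proves the claim.

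\emph{Summing over scales.} We may assume $E_a>0$. Apply the claim successively to $x_i=2^{-i}E_a$ for $i=0,\dots,\ell-1$, and stop early if $x_i<8\omega_b$. Put $y_i=2^{1-i}E_a/\sqrt{c_\phi}$ and $d=\lceil\log_2(16\sqrt\kappa)\rceil$. Then $k(x_i)\le N(y_{i+d})-N(y_i)$. Since $0\le N\le s$, it follows that $\sum_ik(x_i)\le ds$. In particular, at most $\ell\wedge ds$ of the $k(x_i)$ are nonzero. So the durations \eqref{eq:halve} sum to at most $57\kappa d\{s+M(s\wedge\ell)\}$, and they all fit before $b$ if $C_0=57\kappa d$. Hence $E_b\le\max\{2^{-\ell}E_a,8\omega_b\}$, which gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Take $a=0$, $b=m^*$ and $\ell=\lceil K\log_2n\rceil$ in Lemma~\ref{lem:3}. This is allowed if $C_1$ is large. We have $2^{-\ell}\|X\beta\|\le\lambda$ and $m^*\le C_1s_1+M\precsim s_1$. By \eqref{eq:crude}, $\omega_{m^*}\precsim\sqrt{s_1}\lambda$.
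\end{proof}

\subsection{The noise captured by early selections}
If $M\le\log n$, case (c) of Theorem~\ref{th:2} is contained in case (b). So in case (c) we assume $M>\log n$, and then $s_*=s+M\log\log n$. Since $M\le s\le n$, we have in all cases
\begin{equation}\label{eq:sizes}
s\le s_*\le s_1,\qquad s\le m^*\precsim s\,(M\wedge\log n),\qquad M\log(2s)\precsim s_2 .
\end{equation}
The last bound uses $M\log(2s/M)\le2s$. Define
\[
\tau=m^*\wedge\min\{m:g_m\le A\lambda\}.
\]
Here $A=3$ in cases (a) and (c), and $A=C_2\sqrt{m^*}$ in case (b), for a large constant $C_2\ge3$. Put $\vartheta=1/c_\phi$ in case (a) and $\vartheta=1$ otherwise.

For $v\in\mathbb R^n$ let
\[
\mathcal N(v)=\{j:|\ip{X_j}{v}|\ge\tfrac12\max_k|\ip{X_k}{v}|\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:cand}
\max_j|\ip{X_j}{U^m-v}|\le\frac{g_m}3\quad\Longrightarrow\quad j^m\in\mathcal N(v)\ \text{ and }\ \min_{j\in\mathcal N(v)}|\ip{X_j}{v}|\ge\frac{g_m}3 .
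\end{equation}
On $\mathcal E$ and for $m<\tau$, this applies to $v=W^m:=V^m+r$. The next lemma shows that few variables ever compete for selection before time $\tau$. It uses the dyadic decomposition of the Rademacher--Menshov inequality.

\begin{lemma}[Few Competitors]\label{lem:4}
On $\mathcal E$, the set $\bigcup_{m<\tau}\mathcal N(W^m)$ has $O(m^*\log^4n)$ elements.
\end{lemma}

\begin{proof}
For $m<\tau$ we have $3\lambda<g_m\le\|Y\|\precsim n^{K/2}\lambda$. So these times are covered by $O(\log n)$ sets of the form $I=\{m<\tau:g/2<g_m\le g\}$ with $g\ge\lambda$. Fix one such set. By \eqref{eq:crude} and \eqref{eq:mono}, both $\|W^m\|^2$ and $|R_m-R_{m'}|$ are $O(m^*g^2)$ for $m,m'\in I$. Put $\rho(m)=2m-4R_m/g^2$. This function increases by at least $2$ per step, and $\rho(I)$ has diameter $O(m^*)$. Lemma~\ref{lem:1} gives
\begin{equation}\label{eq:clock}
\|W^m-W^{m'}\|^2\le g^2|\rho(m)-\rho(m')|\qquad(m,m'\in I).
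\end{equation}

Let $\Lambda=\lceil\log_2(2m^*)\rceil\precsim\log n$. Let $d$ be the largest integer with $2^d\le1\vee(m^*/\Lambda^2)$. For $m\in I$, let $\pi_i(m)$ be the first $t\in I$ with $\lfloor2^{-i}\rho(t)\rfloor=\lfloor2^{-i}\rho(m)\rfloor$. Then $\pi_0(m)=m$, and $\pi_i(m)$ determines $\pi_{i+1}(m)$. For $i\le d$, the map $\pi_i$ takes $O(m^*2^{-i})$ values. Write
\[
W^m=W^{\pi_d(m)}+\sum_{0\le i<d}\big(W^{\pi_i(m)}-W^{\pi_{i+1}(m)}\big).
\]
By \eqref{eq:cand}, every $j\in\mathcal N(W^m)$ satisfies $|\ip{X_j}{W^m}|\ge g/6$. So $X_j$ has absolute correlation at least $g/12$ with the first term, or at least $g/(12\Lambda)$ with one of the increments.

There are $O(\Lambda^2)$ possible first terms, and by \eqref{eq:count} each accounts for $O(m^*)$ indices. At level $i$ there are $O(m^*2^{-i})$ possible increments. By \eqref{eq:clock} and \eqref{eq:count}, each accounts for at most $144C_\phi2^{i+1}\Lambda^2\le144C_\phi m^*$ indices. The total for $I$ is therefore $O(m^*\Lambda^3)$.
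\end{proof}

\begin{lemma}[Captured Noise]\label{lem:5}
There is a constant $C$ such that, on $\mathcal E$ and outside an event of probability $\alpha$, all sets $B$ with $|B|\le M_n-m^*$ satisfy
\[
\|P_{T^\tau\cup B}\,\varepsilon\|^2\le(Cs_*+\vartheta|B|)\lambda^2 .
\]
\end{lemma}

\begin{proof}
Case (a) follows from \eqref{eq:se}. In cases (b) and (c), we construct sets $T_\Gamma$, indexed by a non-random family $\mathcal F$, with three properties:
\begin{enumerate}
\item[(P1)] $\log|\mathcal F|\precsim s_*L$, and $|T_\Gamma|\le m^*$ for all $\Gamma\in\mathcal F$.
\item[(P2)] On $\mathcal E$, we have $T^\tau\subset T_\Gamma$ for some $\Gamma\in\mathcal F$.
\item[(P3)] For all fixed $\Gamma$ and $B$, $\ \E\exp\{n\|P_{T_\Gamma\cup B}\,\varepsilon\|^2/(4\sigma^2)\}\le2^{(m^*+|B|)/2}$.
\end{enumerate}
These suffice. Indeed, $\sum_Bp^{-|B|}\le3$. So Markov's inequality and a union bound show that, with probability at least $1-\alpha$, all $\Gamma$ and $B$ satisfy
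\[
\frac{n}{4\sigma^2}\|P_{T_\Gamma\cup B}\,\varepsilon\|^2\le m^*+\log\frac{3|\mathcal F|}{\alpha}+|B|\log(2p)\le(Cs_*+|B|)L .
\]

\emph{Case (b).} We have $U^m=Q_mY$, where $Q_m$ is a product of projections $I-P_T$ with $T\subset T^m$. The matrix $Q_m$ is determined by $(j^0,\dots,j^{m-1})$. It is a contraction, and $I-Q_m=(I-Q_m)P_{T^m}$. Put $F^m=Q_mX\beta$. On $\mathcal E$, for $m<\tau$ and large $C_2$,
\[
\max_j|\ip{X_j}{U^m-F^m}|\le\lambda+\|r\|+2\omega_m\le A\lambda/3<g_m/3 .
\]
By \eqref{eq:cand}, $F^m\ne0$ and $j^m\in\mathcal N(F^m)$.

The vector $F^m$ lies in the span of at most $2m^*$ columns. Hence $\|F^m\|^2\le(2m^*/c_\phi)\max_j\ip{X_j}{F^m}^2$ by \eqref{eq:se}. If $F^m\ne0$, then \eqref{eq:count} gives $|\mathcal N(F^m)|\le8\kappa m^*$.

Let $\mathcal F$ consist of all index sequences of length at most $m^*$ that satisfy $F^m\ne0$ and $j^m\in\mathcal N(F^m)$ at every step. Let $T_\Gamma$ be the set of entries of $\Gamma$. Then (P2) holds. By \eqref{eq:sizes},
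\[
\log|\mathcal F|\le m^*\log(1+8\kappa m^*)\precsim(s+M\log n)\log(2s)\precsim s_2\log n ,
\]
which is (P1). The sets $T_\Gamma$ are non-random. For a fixed projection $P$ of rank $d$ and an independent $G\sim N(0,I_n)$,
\[
\E\exp\Big(\frac{\|P\varepsilon\|_2^2}{4\sigma^2}\Big)=\E\exp\Big(\frac{G^\intercal P\varepsilon}{\sqrt2\,\sigma}\Big)\le\E\exp\Big(\frac{\|PG\|_2^2}{4}\Big)=2^{d/2}.
\]
This gives (P3).

\emph{Case (c).} Recording the order of the selections is now too expensive. We record only which competitors are eventually selected, and recover the rest by running the algorithm again. The device is in the spirit of the Kleitman--Winston encoding \cite{KW}.

List the competitors as follows. At each time $m<\tau$, append the elements of $\mathcal N(W^m)$ that are not yet listed, in increasing order. By Lemma~\ref{lem:4}, on $\mathcal E$ the list has at most $\bar N$ entries, for a non-random integer $\bar N$ with $m^*\le\bar N\precsim m^*\log^4n$. Let $\mathcal F$ consist of the subsets of $\{1,\dots,\bar N\}$ with at most $m^*$ elements. Then
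\[
\log|\mathcal F|\le m^*\log(3\bar N/m^*)\precsim(s+M\log n)\log\log n\precsim s_3\log n .
\]

For a fixed $\Gamma\in\mathcal F$, define an auxiliary run $\tilde\beta^m$ of at most $m^*$ steps. It starts from zero with an empty list. At time $m$ it appends the unlisted elements of $\mathcal N(X(\beta-\tilde\beta^m)+r)$ to its list, in increasing order. An index is \emph{admitted} if its position in the list belongs to $\Gamma$. The run then performs one step of Algorithm~\ref{alg}, maximizing over the admitted indices only. It halts if there are none. Let $T_\Gamma$ be the set of indices that are ever admitted. Then (P1) holds.

For (P2), let $\Gamma$ be the set of positions of $T^\tau$ in the list of the true run. Suppose that both runs agree up to a time $m<\tau$. Then their lists agree, and $j^m$ is listed by \eqref{eq:cand}. Since $j^m\in T^\tau$, it is admitted. It is the smallest maximizer among all indices, so the auxiliary run selects it too. By induction the runs agree up to time $\tau$, and $T^\tau\subset T_\Gamma$.

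For (P3), fix $\Gamma$ and $B$. The auxiliary run uses $\varepsilon$ only through the numbers $X_j^\intercal\varepsilon$ for indices $j$ that are already admitted. Thus each newly admitted index is a function of these earlier measurements. Write $\varepsilon=\Omega^{1/2}G$ with $G\sim N(0,I_n)$. Apply Gram--Schmidt to the vectors $\Omega^{1/2}X_j$, first for $j\in B$ and then for $j\in T_\Gamma$ in order of admission, skipping dependent vectors. Each new direction is a function of the coordinates of $G$ along the earlier directions. Conditionally on those coordinates, the new coordinate is standard normal. Let $\Pi$ be the projection onto all these directions. Then $\|\Pi G\|_2^2$ is stochastically dominated by $\chi^2_{m^*+|B|}$. Finally, every Euclidean unit vector $u$ in the range of $P_{T_\Gamma\cup B}$ satisfies
\[
u^\intercal\varepsilon=(\Omega^{1/2}u)^\intercal\Pi G\le\sigma\|\Pi G\|_2 .
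\]
This proves (P3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
We work on the event of Lemma~\ref{lem:5}. Taking $B=S\cup(T^t\setminus T^\tau)$ gives, for $\tau\le t\precsim s_1$,
\begin{equation}\label{eq:omega}
\omega_t\le C\sqrt{s_*}\,\lambda+\sqrt{\vartheta(t-\tau)}\,\lambda .
\end{equation}

\emph{Step 1: the error is small soon after $\tau$.} We have $\|V^\tau\|\precsim A\sqrt{m^*}\lambda$. This follows from \eqref{eq:crude} if $\tau<m^*$, and from Theorem~\ref{th:1} otherwise. Let $a$ be the first refit time with $a\ge\tau$. Then $a\le m^*\wedge(\tau+M)$, and \eqref{eq:mono} gives $\|V^a\|\precsim A\sqrt{m^*}\lambda$.

Put $\ell=\lceil\log_2(A\sqrt{m^*/s})\rceil$. By \eqref{eq:sizes}, $\ell\precsim\log(2s)$ in case (b), and $\ell\precsim1+\log(M\wedge\log n)$ in the other cases. Hence $M\ell\precsim s_*$. Let $b$ be the first refit time with $b\ge a+C_0(s+M\ell)$. Then $b-\tau\precsim s_*$. Lemma~\ref{lem:3} and \eqref{eq:omega} give $\|V^b\|^2\precsim s_*\lambda^2$.

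\emph{Step 2: the rule stops in time.} Choose $\eta>0$ with $(1-\eta)\zeta c_\sigma>(1+\eta)\vartheta$. Let $b'$ be the first refit time with $b'\ge b+C_3s_*$, for a constant $C_3$ to be chosen. By \eqref{eq:mono} and \eqref{eq:omega},
\[
R_b-R_{b'}\le\{C_\eta s_*+(1+\eta)\vartheta(b'-b)\}\lambda^2 ,
\]
where $C_\eta$ does not depend on $C_3$. Since $s_*L/n\to0$, for large $n$ we also have
\[
\sqrt{R_{b'}}\ge\|\varepsilon\|-\|r\|-\omega_{b'}\ge\sigma\sqrt{(1-\eta)c_\sigma}.
\]
If $\hat m\ge b'$, then \eqref{eq:stop} fails in every epoch between $b$ and $b'$. Summing over these epochs gives
\[
R_b-R_{b'}\ge(1-\eta)\zeta c_\sigma(b'-b)\lambda^2 .
\]
For large $C_3$ the two bounds on $R_b-R_{b'}$ contradict each other. Hence $\hat m<b'\le\tau+O(s_*)\precsim s_1$, and $\omega_{\hat m}^2\le\omega_{b'}^2\precsim s_*\lambda^2$.

\emph{Step 3: the error is small when the rule stops.} Put $E=\|P_{S\cup T^{\hat m}}U^{\hat m}\|$. Apply Lemma~\ref{lem:2} with $J=S$ to the epoch that starts at $\hat m$. By \eqref{eq:stop},
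\[
E^2\precsim\frac{(s+M)L}{n}R_{\hat m}\le\frac{2sL}{n}\big(E^2+\|r+\varepsilon\|^2\big).
\]
As $sL/n\to0$ and $\|r+\varepsilon\|\precsim\sigma$, it follows that $E^2\precsim s\lambda^2$. Therefore $\|V^{\hat m}\|\le E+\omega_{\hat m}\precsim\sqrt{s_*}\lambda$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Put $\mu=\frac12\sqrt{\log(n)/n}$. For a unit vector $v$, the event $|\ip v\varepsilon|>\mu$ has probability $n^{-1/8+o(1)}$. Hence the following holds with probability tending to one.
\begin{enumerate}
\item[(N)] A given orthonormal family of at least $n/2$ vectors has at least $n^{4/5}$ members $v$ with $|\ip v\varepsilon|>\mu$.
\end{enumerate}

\emph{Step 0: orthonormal designs.} For such a design, the variables are selected in decreasing order of $|\ip{X_j}{Y}|$. A selected variable keeps the coefficient $\ip{X_j}{Y}$. If $\beta=0$, then (N) gives
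\begin{equation}\label{eq:null}
\|V^m\|^2\ge(m\wedge n^{4/5})\mu^2\qquad\text{for all }m .
\end{equation}
Next, let $\beta$ have $s$ entries equal to $\mu/2$. With probability tending to one, at least half of these variables have $|\ip{X_j}{Y}|\le\mu$. By (N), none of them is selected before $s$ irrelevant variables with $|\ip{X_j}{\varepsilon}|>\mu$ have been selected. Thus
\begin{equation}\label{eq:orth}
\inf_m\|V^m\|^2\ge s\mu^2/8 .
\end{equation}
This proves the theorem for bounded $M$. From now on, $M$ exceeds a large absolute constant and $n$ is large. Put
\[
H=\lfloor(s\wedge\log n)/200\rfloor,\qquad h=\lfloor\log_{16}H\rfloor\ge2 .
\]

\emph{Step 1: two building blocks.} A \emph{ladder} of length $N$ is an orthonormal family $v_1,\dots,v_N$ with weights $w_t$ proportional to $3N-t$ and normalized by $\sum_tw_t^2=1$. The weights satisfy
\begin{equation}\label{eq:w}
w_N\ge\frac{2}{3\sqrt N},\qquad w_1\le\frac32w_N,\qquad w_t-w_{t+1}\ge\frac1{3N^{3/2}} .
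\end{equation}
The \emph{sum} of the ladder is $\sum_tw_tv_t$. Its \emph{pair vectors} are the normalizations of $w_{2l}v_{2l-1}-w_{2l-1}v_{2l}$ for $l\le N/2$. They are orthonormal and orthogonal to the sum.

Take mutually orthogonal ladders with $N'$ pair vectors in total. Transform the pair vectors by an orthogonal matrix whose entries are bounded by $\sqrt{2/N'}$, such as the discrete cosine matrix. We call $d$ of the resulting vectors $z_1,\dots,z_d$ \emph{flat vectors}. They have two properties.
\begin{enumerate}
\item[(F1)] $|\ip{z_l}{v_t}|\le\sqrt{2/N'}$ for every member $v_t$ of these ladders.
\item[(F2)] For each ladder and $0\le t<N$, the projections of $\sum_{i\le t}w_iv_i$ and of $\sum_{i>t}w_iv_i$ onto the span of $z_1,\dots,z_d$ have norm at most $w_{t+1}\sqrt{2d/N'}$.
\end{enumerate}
For (F2), note that each of the two partial sums is orthogonal to all pair vectors but at most one. The remaining inner product is at most $w_{t+1}$ in absolute value.

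A \emph{chain} of length $k$ over orthonormal vectors $z_1,\dots,z_{2k}$ is built as follows. Take new orthonormal directions $u_1,\dots,u_k,u_1',\dots,u_k'$. Put $u_0=0$ and
\[
a_i=\tfrac14(u_i-\tfrac12u_{i-1}),\qquad a_{k+i}=\tfrac14(u_i+u_i')\qquad(1\le i\le k).
\]
The Gram matrix $G$ of $a_1,\dots,a_{2k}$ has absolute row sums at most $1/4$. Its eigenvalues are bounded below by an absolute constant, since $\|\sum_{i\le k}b_ia_i\|\ge\|b\|_2/8$ and $u_i'$ occurs only in $a_{k+i}$. By the binomial series, $\Theta=(I-G)^{1/2}$ has absolute row sums at most $4/3$. The $2k$ vectors
\[
Z_i=a_i+\sum_l\Theta_{il}z_l,\qquad Z_i'=a_{k+i}+\sum_l\Theta_{k+i,l}z_l\qquad(1\le i\le k)
\]
are orthonormal. For $f_i=\sum_{j=i}^k2^{-j}u_j$, direct calculation gives
\begin{equation}\label{eq:hide}
\ip{Z_j}{f_i}=2^{-i-2}\,1\{j=i\},\qquad\ip{Z_j'}{f_i}=2^{-j-2}\,1\{j\ge i\}.
\end{equation}
The \emph{signal} $f$ of the chain is the linear combination of $Z_1,\dots,Z_k$ for which $f-f_1$ lies in the span of the $z_l$. It satisfies $\|f\|\le8$.

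\emph{Step 2: the design.} The columns of $X$ form four groups.
\begin{itemize}
\item Group 0 is a ladder with sum $f^{(0)}$. Its length $N_0\in[s/4,s/2]$ is a multiple of $M$. It has at least $s/9$ pair vectors.
\item Build a chain of length $H$, with signal $f$, over $2H$ flat vectors of group 0. Group 1 consists of $Z_1,\dots,Z_H$ and $H$ ladders of length $M-1$. The $i$th ladder has sum $Z_i'$, and its span is generated by $Z_i'$ and $M-2$ new directions. These ladders have at least $HM/3$ pair vectors, all of which lie in the span of the new directions.
\item Build a chain of length $h$ over $2h$ flat vectors of the ladders in group 1, and mark its vectors by a tilde. Group 2 consists of $\tilde Z_1,\dots,\tilde Z_h$.
\item Group 3 is an orthonormal basis of the orthogonal complement of groups 0--2.
\end{itemize}
Groups 0--2 use $O(s+HM)=o(n)$ dimensions. Each group is orthonormal, so the largest eigenvalue of $X^\intercal X/n$ is at most $3$.

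For the smallest eigenvalue, let $v$ be a combination of groups 0, 1, 2 with coefficient vectors $b_0,b_1,b_2$. Project off the earlier groups and use the lower bound on $G$. For an absolute constant $c'>0$, this gives
\[
c'\|b_2\|_2\le\|v\|,\qquad c'\|b_1\|_2\le\|v\|+\|b_2\|_2,\qquad\|b_0\|_2\le\|v\|+\|b_1\|_2+\|b_2\|_2 .
\]
So the smallest eigenvalue is bounded below by an absolute constant.

Define $\beta$ by
\[
X\beta=B_0f^{(0)}+B_1f+B_2\tilde f,\qquad B_0=s^2B_1,\quad B_1=2^Hs^3\mu,\quad B_2=4^h\sqrt M\mu .
\]
Note that $B_2\le\sqrt{HM}\mu\le s\mu$. We have $\|\beta\|_0\le N_0+H+h\le s$ and $\|X\beta\|^2\le4B_0^2\le s^{10}n^{-0.99}$. So $(X,\beta)$ is admissible.

\emph{Step 3: the first $N_0+HM$ selections.} We claim that the algorithm first selects group 0 in order. In the $i$th of the next $H$ epochs, it then selects $Z_i$ followed by the $i$th ladder in order.

Let $Q_m$ be the non-random product of projections that maps $Y$ to the residual along this prescribed sequence. It is a contraction. A Gaussian union bound shows that, with probability tending to one,
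\begin{equation}\label{eq:pert}
|\ip{X_j}{Q_m\varepsilon}|\le6\mu\qquad\text{for all $j$ and all $m\le N_0+HM$.}
\end{equation}
We show that the prescribed column has the largest absolute correlation with the leading part of $Q_mY$. Its margin over the other columns will exceed twice the largest correlation with the remaining part. The claim then follows by induction on $m$.

Let $m<N_0$. Then $Q_mf^{(0)}=\sum_{t>m}w_tv_t$, and the prescribed column has correlation $w_{m+1}$ with it. By (F2), the columns of group 1 have absolute correlation at most $w_{m+1}\sqrt{36H/s}\le w_{m+1}/2$. Groups 2 and 3 have correlation zero. By \eqref{eq:w}, the margin for $B_0f^{(0)}$ is at least $B_0/(3s^{3/2})=\sqrt sB_1/3$. The remaining part contributes at most $8B_1+8B_2+6\mu\le10B_1$, which is small enough because $s$ is large. For $m\ge N_0$ we have $Q_mf^{(0)}=0$.

Consider the start of the $i$th of the next $H$ epochs. The span of the selected columns is generated by group 0, the vectors $u_j,u_j'$ with $j<i$, and the new directions of the ladders $j<i$. A refit has just taken place, so $Q_mf=f_i$. We measure correlations with $Q_mf$ in units of $2^{-i-2}$, and $w_t$ now denotes the weights for length $M-1$. By \eqref{eq:hide}, the correlation is $1$ for $Z_i$. It is $2^{i-j}w_t$ for the $t$th member of ladder $j\ge i$, and zero for all other columns.

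Group 1 is orthonormal. So a step on one of its columns sets that correlation to zero and leaves the others in the group unchanged. After $Z_i$ and $t<M-1$ members of ladder $i$ have been selected, the subtracted vector is $Z_i+\sum_{l\le t}w_lv_l$. Its effect on the other groups is as follows.
\begin{itemize}
\item Its projection onto the span of group 0 equals that of $Z_i+\theta Z_i'$, where $\theta=\sum_{l\le t}w_l^2\le1$. By (F1), the absolute correlations in group 0 are at most $\frac83\sqrt{18/s}\le1/(3\sqrt M)\le w_{t+1}/2$. Here we used $s\ge1300M$.
\item By (F2), the absolute correlations in group 2 are at most $w_{t+1}\sqrt{12h/(HM)}\le w_{t+1}/2$.
\item The correlations in group 3 remain zero.
\end{itemize}
Later ladders have correlations at most $w_1/2\le\frac34w_{t+1}$. By \eqref{eq:w}, the prescribed column therefore always leads by at least $1/(3M^{3/2})$ units. The margin for $B_1f$ is at least $B_12^{-H-2}/(3M^{3/2})\ge s^{3/2}\mu/12$. The remaining part contributes at most $8B_2+6\mu\le14s\mu$. This proves the claim.

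\emph{Step 4: the next $h$ epochs fit noise.} Let $\Pi_i$ be the projection onto the span of groups 0 and 1 and of $\tilde Z_1,\dots,\tilde Z_{i-1}$. With probability at least $1-2h^2n^{-1/8}$,
\[
|\ip{\tilde Z_j}{(I-\Pi_i)\varepsilon}|\le\mu\qquad\text{for all }i,j\le h .
\]
Assume this, as well as \eqref{eq:pert} and (N) for group 3. We show by induction that the $i$th of these epochs selects $\tilde Z_i$, followed by $M-1$ new columns of group 3 with $|\ip{X_j}{\varepsilon}|>\mu$. Note that steps and refits act separately on group 3 and on groups 0--2, because their spans are orthogonal.

At the start of the epoch, the residual is $B_2\tilde f_i+(I-\Pi_i)\varepsilon$, minus its projection onto the selected columns of group 3. By \eqref{eq:hide}, the correlation $\gamma$ of $\tilde Z_i$ is within $\mu$ of $B_22^{-i-2}$. Hence $6\mu<\gamma\le B_2/4$. The absolute correlations are at most $\mu$ in the rest of group 2, zero in groups 0 and 1, and at most $6\mu$ in group 3. So $\tilde Z_i$ is selected.

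Apart from $\tilde Z_i$ itself, this step changes only the correlations of the ladders in group 1. By (F1), their absolute values become at most
\[
\frac{B_2}4\cdot\frac43\sqrt{\frac6{HM}}=\frac{\sqrt6}3\cdot\frac{4^h}{\sqrt H}\,\mu<\mu .
\]
All absolute correlations in groups 0--2 are now at most $\mu$. Since $hM\le n^{4/5}$, property (N) shows that the remaining $M-1$ steps select columns of group 3 as claimed.

\emph{Step 5: conclusion.} The only column not orthogonal to $\tilde u_h$ is $\tilde Z_h$. Until it is selected, we thus have
\[
\|V^m\|^2\ge\ip{X\beta}{\tilde u_h}^2=4^hM\mu^2 .
\]
By the time it is selected, $(h-1)(M-1)$ irrelevant columns of group 3 have coefficients larger than $\mu$ in absolute value. They keep these coefficients forever. Hence $\inf_m\|V^m\|^2\ge(h-1)(M-1)\mu^2$. Since $h$ is of order $\log(s\wedge\log n)\ge\log(M\wedge\log n)$, either this bound or \eqref{eq:orth} gives (ii).

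For (i), put $\bar m=N_0+(H-1)M$, which is of order $s_1$. Suppose that $m(n)\le\bar m$. In the design above, all columns selected by time $m(n)$ are orthogonal to $u_H$. So $\|V^{m(n)}\|^2\ge4^{-H}B_1^2=s^6\mu^2\ge s_1\mu^2$. If $m(n)>\bar m$, use \eqref{eq:null} and $\bar m\le n^{4/5}$.
\end{proof}

\subsection{Inference}

\begin{proof}[Proof of Theorem~\ref{th:4}]
We use the expansion of \cite{BCH}. The new point is that $|\hat I|$ may be much larger than $s_*$. Write the two regressions in A.\ref{A1} as
\[
Y^{(k)}=X\beta^{(k)}+r^{(k)}+\varepsilon^{(k)},\qquad Y^{(1)}=y,\quad Y^{(2)}=d .
\]
Put $\delta^2=s_*L/n=o(n^{-1/2})$ and $P=P_{\hat I}$. Let $\bar I$ be the union of $\hat I$ and the supports of $\beta^{(1)}$ and $\beta^{(2)}$.

We first show that $\|P_{\bar I}\,\varepsilon^{(k)}\|=O_P(\delta)$ for $k=1,2$. In case (a) this follows from \eqref{eq:se}, because $|\bar I|\precsim s_1$. In case (b), use Step 2 in the proof of Theorem~\ref{th:2}. With probability tending to one, $\bar I$ is contained in the union of two of the non-random sets $T_\Gamma$, one from each regression, and $O(s_*)$ further indices. These unions have size $O(s_*L)$, and the logarithm of their number is $O(s_*L)$. The union bound from Lemma~\ref{lem:5} therefore applies to each $\varepsilon^{(k)}$.

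Define $a_k$ by $(I-P)Y^{(k)}=\varepsilon^{(k)}+a_k$, that is,
\[
a_k=(I-P)(X\beta^{(k)}+r^{(k)})-P\varepsilon^{(k)} .
\]
Theorem~\ref{th:2} gives $\|a_k\|=O_P(\delta)$. Moreover, $a_k-r^{(k)}$ lies in the range of $P_{\bar I}$, and $r^{(k)}$ is non-random. So for $k,l\in\{1,2\}$,
\[
\ip{a_k}{\varepsilon^{(l)}}=\ip{r^{(k)}}{\varepsilon^{(l)}}+O_P(\delta^2)=O_P(\delta n^{-1/2}+\delta^2)=o_P(n^{-1/2}).
\]
Since $\nu=\varepsilon^{(2)}$ and $\xi=\varepsilon^{(1)}-\alpha_0\varepsilon^{(2)}$, we obtain
\[
\sqrt n(\check\alpha-\alpha_0)=\frac{\sqrt n\,\ip{\nu+a_2}{\xi+a_1-\alpha_0a_2}}{\|\nu+a_2\|^2}=\frac{\sqrt n\,\ip\nu\xi+o_P(1)}{\|\nu\|^2+o_P(1)} .
\]
Let $\nu\xi$ denote the componentwise product. By A.\ref{A2}, Lyapunov's theorem and the law of large numbers, $\sqrt n\ip\nu\xi/\|\nu\xi\|\to_DN(0,1)$. Both $\|\nu\|$ and $\|\nu\xi\|$ are bounded and bounded away from zero in probability.

It remains to treat $\hat\sigma_n=\|\hat\nu\hat\xi\|/\|\hat\nu\|^2$. We have $\hat\nu=\nu+a_2$ and $\hat\xi=\xi+b$, where $b=a_1-\alpha_0a_2-(\check\alpha-\alpha_0)\hat\nu$. Both $\|a_2\|$ and $\|b\|$ are $o_P(n^{-1/4})$, while $\max_i(|\nu_i|+|\xi_i|)=O_P(n^{1/4})$. Therefore
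\[
\|\hat\nu\hat\xi-\nu\xi\|\le\|b\|\max_i|\nu_i|+\|a_2\|\max_i|\xi_i|+\sqrt n\,\|a_2\|\,\|b\|=o_P(1).
\]
Slutsky's lemma completes the proof.
\end{proof}

\end{document}
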